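\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{mdresult}{Main Result}
\newenvironment{mainresult}
  {\begin{mdframed}[backgroundcolor=gray!15,hidealllines=true]\begin{mdresult}}
  {\end{mdresult}\end{mdframed}}

\newcommand{\OLVC}{\ensuremath{\mathrm{OLVC}_p}}
\newcommand{\BwK}{\ensuremath{\mathrm{BwK}_p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Vector Costs and Bandits with Knapsacks\\ via Peak Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kesselheim and Singla [COLT'20] showed that online learning with vector costs
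and Bandits with Knapsacks, measured in the $\ell_p$ norm on $d$ dimensions,
admit sublinear regret for stochastic arrivals and an $O(\min\{p,\log d\})$
competitive ratio for adversarial arrivals. For knapsacks the ratio grows by a
factor $O(\log T)$ if the optimal value is unknown. We give a short,
self-contained proof of all these guarantees.

The main difficulty is to bound what the benchmark pays at the changing prices
that the algorithm puts on the dimensions. We charge the benchmark, in each
dimension, the highest price this dimension ever had. One telescoping sum
bounds these peak prices, and H\"older's inequality does the rest. For
stochastic knapsacks we replace the mixed norm of the original proof by one
scalar multiplier, which also improves a $B^{-1/3}$ error term to $B^{-1/2}$.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

In classical online learning an action has a scalar cost. In scheduling and
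resource allocation it uses several resources at once, and what matters is a
norm of the total usage. Kesselheim and Singla~\cite{KS20} determined the
optimal competitive ratios for two basic problems of this kind. The purpose of
this paper is to prove their two main results more simply.

Both problems have $n$ actions, $d$ dimensions, and $T$ steps. In step $t$ the
algorithm picks a point $x^{(t)}$ of the probability simplex $\Delta_n$ and
incurs the vector $C^{(t)}x^{(t)}$, where $C^{(t)}\in[0,1]^{d\times n}$. It
then observes the whole input of step $t$ (full feedback), or only the part
belonging to the single action it played (bandit feedback). The inputs are
either i.i.d.\ from an unknown distribution (\emph{stochastic}) or an arbitrary
fixed sequence (\emph{adversarial}). The \emph{load} after $t$ steps is
$\Lambda^{(t)}:=\sum_{s\le t}C^{(s)}x^{(s)}$.

We fix $p\in[1,\infty]$ and take $d\ge2$, adding a zero row if necessary. Let
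\[
D:=\|\one\|_p=d^{1/p}
\qquad\text{and}\qquad
\kappa:=p\,(1-d^{-1/p}),
\]
with the limiting value $\kappa=\ln d$ for $p=\infty$. Since
$1-e^{-y}\le\min\{1,y\}$, we have $\kappa\le\min\{p,\ln d\}$.

\subsection{Online Load Balancing}

In \emph{online learning with vector costs} (\OLVC) we minimize
$\ALG:=\E\|\Lambda^{(T)}\|_p$. The benchmark plays one fixed $x^*\in\Delta_n$
throughout. Its value is $\OPT:=\|\sum_tC^{(t)}x^*\|_p$, or the expectation of
this quantity for stochastic arrivals. Theorems~\ref{thm:stochLB}
and~\ref{thm:advLB}, together with Appendix~\ref{sec:unknown}, prove the first
main result of~\cite{KS20}.

\begin{mainresult}
For \OLVC, one can achieve $\ALG\le\OPT+o(T)$ under stochastic arrivals and
$\ALG\le O(\min\{p,\log d\})\cdot\OPT+o(T)$ under adversarial arrivals.
\end{mainresult}

We keep the algorithm of~\cite{KS20}, which puts a price on each dimension and
hands the resulting scalar costs to a no-regret learner. The hard step in its
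analysis is to bound the scalar cost of $x^*$, because the prices depend on the
algorithm's load and not on that of $x^*$. In~\cite[Lemma~3.4]{KS20} this step
passes to finite differences of a second potential and decomposes the
normalizing factor into layers. It applies a supermodularity inequality of
Caragiannis~\cite{Car08} in each layer, and then sums by parts to return to the
algorithm's cost.

Our observation is that the timing of the benchmark's costs can be ignored.
Even if every price is raised to its maximum over all steps, the price vector
remains small enough (Lemma~\ref{lem:peak}). The prices then no longer depend
on time, so one use of H\"older's inequality bounds the cost of $x^*$.

\subsection{Bandits with Knapsacks}

In \BwK\ the algorithm also earns a reward $r^{(t)}x^{(t)}$, where
$r^{(t)}\in[0,1]^{1\times n}$, and it must keep $\|\Lambda^{(t)}\|_p$ within a
budget $B$. A \emph{null action} has no reward and no cost. Now $\ALG$ is the
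expected total reward. The benchmark plays $x^*$ up to the last time
$\tau^*\le T$ with $\|\sum_{t\le\tau^*}C^{(t)}x^*\|_p\le B$, and it earns
$\OPT:=\sum_{t\le\tau^*}r^{(t)}x^*$. For stochastic arrivals, $C^{(t)}$ and
$r^{(t)}$ are replaced by their means in these two definitions.
Theorems~\ref{thm:advBwK} and~\ref{thm:stochBwK}, together with
Appendix~\ref{sec:unknown}, prove the second main result of~\cite{KS20}.

\begin{mainresult}
For \BwK\ with known $\OPT$, one can achieve $\ALG\ge\OPT-o(T)$ under
stochastic arrivals and $\ALG\ge\OPT/O(\min\{p,\log d\})-o(T)$ under
adversarial arrivals. If $\OPT$ is unknown, the adversarial ratio becomes
$O(\min\{p,\log d\}\cdot\log T)$.
\end{mainresult}

As in~\cite{KS20}, the $o(T)$ abbreviates the explicit error terms of the
formal theorems, with $n,d,p$ fixed. For knapsacks these terms involve $B$, and
they are $o(T)$ whenever $B$ grows faster than the regret of the scalar learner.

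Our formal bounds match or improve those of~\cite{KS20}, up to absolute
constants in the error terms.\footnote{We display two terms that occur in the
proofs of~\cite{KS20} but are absorbed in its statements. One is an additive
$O((\kappa+1)D)$, independent of $T$, for adversarial load balancing. The other
is the $1$ in the range $1+\lambda D$ of the Lagrangian rewards. It cannot be
dropped, since for $B\to\infty$ the problem becomes ordinary online learning.}
For adversarial arrivals, Lemma~\ref{lem:peak} lets us compare with $x^*$
itself instead of a scaled-down copy. For stochastic arrivals, \cite{KS20} adds
a dummy resource, introduces a mixed $\ell_{p,r}$ norm, and develops a second
smoothing for it. We instead reuse the same prices and multiply them by one
scalar. The matching lower bounds are separate results~\cite{KS20,ISSS19},
which we do not revisit.

\subsection{Further Related Work}

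The closest work after~\cite{KS20} is by Kesselheim, Molinaro, and
Singla~\cite{KMS23,KMS24}, who extend the adversarial results to many other
norms. Their framework requires a lower bound on how fast the gradient can
fall, and it is built on a ``smooth game inequality'' and an approximate
converse to Jensen's inequality. We treat only $\ell_p$ norms, and we need
neither that lower bound nor the smooth game inequality. Chen, Hatano, and
Takimoto~\cite{CHT26} analyze the reduction of~\cite{KS20} for $\ell_\infty$
load balancing with explicit constants.

Several of our ingredients are borrowed. The prices and Lemma~\ref{lem:alg} are
essentially due to Molinaro~\cite{Mol17}. The surrogate problem, the argument
in \S\ref{sec:stochLB}, the two cases in \S\ref{sec:advBwK}, and the ways of
guessing $\OPT$ follow~\cite{KS20,ISSS19}. Pacing a single budget with a
multiplier is standard; see, e.g., \cite{BG19}.

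When prices only increase, it is a familiar step to charge the benchmark the
final prices; see~\cite{AAG95} for load balancing and~\cite{SS26} for budgeted
bandits. Peak prices extend this step to normalized prices, which can also
fall. The telescoping sum we use is of the kind that bounds the movement of
multiplicative weights~\cite{BB00,GVW10}. In online covering, Nagarajan and
Shen~\cite{NS17} control non-monotone $\ell_p$ gradients through the same
potential, using phases. Our contribution is to see that this elementary sum
can replace the core of the analysis in~\cite{KS20}. The only result we quote
without proof is the existence of scalar no-regret algorithms.

\section{Our Approach via Peak Prices}\label{sec:approach}

Fix $\eps\in(0,1]$. We give each dimension a weight that grows with its load,
and we normalize:
\[
w_j^{(t)}:=\Big(1+\frac{\eps}{p}\Lambda_j^{(t)}\Big)^p,
\qquad
W^{(t)}:=\sum_{j=1}^d w_j^{(t)},
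\qquad
\pi_j^{(t)}:=\frac{w_j^{(t)}}{W^{(t)}}.
\]
The \emph{price} of dimension $j$ is $g_j^{(t)}:=(\pi_j^{(t)})^{1-1/p}$. For
$p=\infty$ this means $w_j^{(t)}=\exp(\eps\Lambda_j^{(t)})$ and
$g^{(t)}=\pi^{(t)}$. The \emph{surrogate cost} of $x\in\Delta_n$ in step $t$,
and the algorithm's total surrogate cost, are
\[
c^{(t)}x:=\langle g^{(t-1)},C^{(t)}x\rangle
\qquad\text{and}\qquad
S^{(t)}:=\sum_{s\le t}c^{(s)}x^{(s)}.
\]
We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\sum_j u_j^{1-1/p}z_j\le\Big(\sum_j u_j\Big)^{1-1/p}\|z\|_p
\qquad\text{for }u,z\in\mathbb{R}^d_{\ge0}.
\end{equation}
Taking $u=\pi^{(t)}$ gives $\langle g^{(t)},z\rangle\le\|z\|_p$, so all
surrogate costs lie in $[0,D]$.

\paragraph{The Scalar Learner.}
Take any algorithm whose expected regret against the best action in hindsight
is at most $\Regret$, for $T$ loss vectors in $[0,1]^n$ chosen by an adaptive
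adversary. We assume $\Regret\ge1$. Hedge~\cite{FS97} achieves
$O(\sqrt{T\log n})$ with full feedback, and Exp3.P~\cite{ACFS02} achieves
$\tilde O(\sqrt{Tn})$ with bandit feedback. Since the algorithm knows the
prices, it can always give the learner the corresponding type of feedback.

We will run the learner on losses $\ell^{(t)}$ whose entries lie in a known
interval of length $M$, up to a stopping time $\tau\le T$. Rescale the losses
to $[0,1]$, imagine that they are zero after $\tau$, and let $\rho$ be the
realized regret in this game. Then $\E[\rho]\le\Regret$ and
\begin{equation}\label{eq:regret}
\sum_{t\le\tau}\ell^{(t)}x^{(t)}\le\sum_{t\le\tau}\ell^{(t)}x+M\rho
\qquad\text{for all }x\in\Delta_n.
\end{equation}

\paragraph{What the Benchmark Pays.}
The next two lemmas hold for all sequences of matrices and actions and for all
$\tau\le T$. We prove them for finite $p$. For a fixed sequence every quantity
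in their statements converges as $p\to\infty$, so they also hold for $p=\infty$.

\begin{lemma}[Peak Prices]\label{lem:peak}
For every $x\in\Delta_n$,
\[
\sum_{t\le\tau}c^{(t)}x\le
\Big(1+\frac{\eps}{D}\|\Lambda^{(\tau)}\|_p\Big)\cdot
\Big\|\sum_{t\le\tau}C^{(t)}x\Big\|_p.
\]
\end{lemma}

\begin{proof}
Let $u_j:=\max_{0\le t\le\tau}\pi_j^{(t)}$. The weights never decrease, so in
step $t$ the share $\pi_j$ rises by at most the nonnegative amount
$(w_j^{(t)}-w_j^{(t-1)})/W^{(t)}$. Summing over $t$ and $j$, and using
$1-1/y\le\ln y$,
\[
\sum_j u_j\;\le\;1+\sum_{t=1}^{\tau}\frac{W^{(t)}-W^{(t-1)}}{W^{(t)}}
\;\le\;1+\ln\frac{W^{(\tau)}}{W^{(0)}}
\;\le\;1+\frac{\eps}{D}\|\Lambda^{(\tau)}\|_p.
\]
The last step holds because
$(W^{(\tau)}/W^{(0)})^{1/p}=\frac1D\|\one+\frac{\eps}{p}\Lambda^{(\tau)}\|_p
\le1+\frac{\eps}{pD}\|\Lambda^{(\tau)}\|_p$.
The price of dimension $j$ never exceeds $u_j^{1-1/p}$. With
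$z:=\sum_{t\le\tau}C^{(t)}x$ we therefore have
$\sum_{t\le\tau}c^{(t)}x\le\sum_ju_j^{1-1/p}z_j$. Now apply
\eqref{eq:holder}, dropping the exponent because $\sum_ju_j\ge1$.
\end{proof}

\paragraph{What the Algorithm Pays.}
The prices are the gradient of a shifted norm, so the algorithm's own surrogate
cost tracks its load.

\begin{lemma}\label{lem:alg}
We have
$S^{(\tau)}\le\|\Lambda^{(\tau)}\|_p\le(1+\eps)S^{(\tau)}+\kappa D/\eps$.
\end{lemma}

\begin{proof}
Let $a:=p/\eps$ and $F(\Lambda):=\|a\one+\Lambda\|_p$. Then
$\nabla_jF(\Lambda)=\big((a+\Lambda_j)/F(\Lambda)\big)^{p-1}$, so
$g^{(t)}=\nabla F(\Lambda^{(t)})$. For $v\in[0,1]^d$ and $s\in[0,1]$, moving
from $\Lambda$ to $\Lambda+sv$ multiplies each $\nabla_jF$ by at most
$(1+s/a)^{p-1}\le e^{\eps s}$. Convexity and
$\int_0^1e^{\eps s}\,ds\le1+\eps$ thus give
\[
\langle\nabla F(\Lambda),v\rangle\le F(\Lambda+v)-F(\Lambda)
\le(1+\eps)\langle\nabla F(\Lambda),v\rangle.
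\]
Summing over the steps yields
$S^{(\tau)}\le F(\Lambda^{(\tau)})-aD\le(1+\eps)S^{(\tau)}$. Since
$a(D-1)=\kappa D/\eps$, it remains to check that
$\|\Lambda\|_p+a\le F(\Lambda)\le\|\Lambda\|_p+aD$. The upper bound is the
triangle inequality. For the lower bound, take $y\ge0$ of dual norm $1$ with
$\langle y,\Lambda\rangle=\|\Lambda\|_p$. Then $\|y\|_1\ge1$, so
$F(\Lambda)\ge\langle y,a\one+\Lambda\rangle\ge a+\|\Lambda\|_p$.
\end{proof}

\section{Load Balancing}

The algorithm runs the learner on the losses $c^{(t)}$, so \eqref{eq:regret}
reads $S^{(T)}\le\sum_tc^{(t)}x^*+D\rho$. The two arrival models differ only in
the choice of $\eps$.

\subsection{Stochastic Arrivals}\label{sec:stochLB}

\begin{theorem}\label{thm:stochLB}
For stochastic \OLVC\ and every $\eps\in(0,1]$,
\[
\ALG\le(1+\eps)(\OPT+D\cdot\Regret)+\kappa D/\eps.
\]
\end{theorem}

Since $\OPT\le DT$, the choice $\eps=T^{-1/2}$ gives $\ALG\le\OPT+o(T)$.

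\begin{proof}
Let $\bar C:=\E[C^{(t)}]$. The past determines $g^{(t-1)}$ and is independent
of $C^{(t)}$. So for every fixed $x$,
\begin{equation}\label{eq:iid}
\E[c^{(t)}x\mid\text{past}]=\langle g^{(t-1)},\bar Cx\rangle\le\|\bar Cx\|_p.
\end{equation}
By Jensen's inequality $T\|\bar Cx^*\|_p\le\OPT$. Hence
$\E[S^{(T)}]\le\OPT+D\cdot\Regret$, and Lemma~\ref{lem:alg} finishes the proof.
\end{proof}

\subsection{Adversarial Arrivals}

Here the algorithm is given an upper bound $G$ on $\OPT$.
Appendix~\ref{sec:unknown} removes this assumption at the cost of a constant
factor.

\begin{theorem}\label{thm:advLB}
For adversarial \OLVC, let $G\ge\max\{\OPT,D\}$ and $\eps:=D/(4G)$. Then on
every run
\[
\|\Lambda^{(T)}\|_p\le(8\kappa+4)\,G+4D\rho.
\]
In particular, $\ALG\le(8\kappa+4)\,G+4D\cdot\Regret$.
\end{theorem}

\begin{proof}
Write $L:=\|\Lambda^{(T)}\|_p$. Lemma~\ref{lem:peak} gives
$\sum_tc^{(t)}x^*\le(1+\frac{L}{4G})\,G=G+L/4$. By Lemma~\ref{lem:alg} and the
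regret bound,
\[
L\le2S^{(T)}+4\kappa G\le2G+L/2+2D\rho+4\kappa G.
\]
Solving for $L$ proves the theorem.
\end{proof}

\section{Bandits with Knapsacks}

Let $\tau$ be the first time $t\ge0$ with $\|\Lambda^{(t)}\|_p>B-D$, or $T$ if
there is no such time. The algorithm follows the learner through step $\tau$
and plays the null action afterwards. One step adds at most $D$ to the norm, so
$\|\Lambda^{(\tau)}\|_p\le B$ and the budget is never violated.

The learner maximizes the Lagrangian rewards $r^{(t)}-\lambda_tc^{(t)}$, where
$\lambda_t\in[0,\lambda]$ is chosen before step $t$ and $\lambda$ is a
parameter. These rewards lie in an interval of length $M:=1+\lambda D$. For any
stopping time $\sigma\le\tau$, inequality \eqref{eq:regret} becomes
\begin{equation}\label{eq:lagr}
\sum_{t\le\sigma}r^{(t)}x^{(t)}\ge
\sum_{t\le\sigma}r^{(t)}x
+\sum_{t\le\sigma}\lambda_t\big(c^{(t)}x^{(t)}-c^{(t)}x\big)-M\rho
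\qquad\text{for all }x\in\Delta_n.
\end{equation}

\subsection{Adversarial Bandits with Knapsacks}\label{sec:advBwK}

For adversarial arrivals a constant multiplier suffices.

\begin{theorem}\label{thm:advBwK}
For adversarial \BwK\ with $B\ge2\kappa D$, an algorithm that is given
$G\in[0,\OPT]$ can achieve
\[
\ALG\ge\frac{G}{8\kappa+5}-2\Big(1+\frac{GD}{B}\Big)\Regret.
\]
\end{theorem}

The budget condition is the condition $B\ge2p(\|\one\|_p-1)$
of~\cite[Theorem~4.2]{KS20}. The ratio there is $20\min\{p,\ln d\}$, while
$8\kappa+5\le16\min\{p,\ln d\}$.

\begin{proof}
Set $\eps:=2\kappa D/B$ and $\lambda_t:=\lambda:=\frac{4G}{(8\kappa+5)B}$.
Apply \eqref{eq:lagr} with $\sigma:=\min\{\tau,\tau^*\}$, and call its
left-hand side $R$.

\medskip\noindent\textbf{Case 1: $\sigma<\tau^*$.}
The algorithm stopped early, so $\|\Lambda^{(\sigma)}\|_p>B-D$.
Lemma~\ref{lem:alg} gives $B-D\le2S^{(\sigma)}+B/2$. Taking $x$ to be the null
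action,
\[
R\ge\lambda S^{(\sigma)}-M\rho\ge\lambda B/4-\lambda D/2-M\rho.
\]

\noindent\textbf{Case 2: $\sigma=\tau^*$.}
At time $\sigma$ both the algorithm and the benchmark are within budget. So
Lemma~\ref{lem:peak} gives $\sum_{t\le\sigma}c^{(t)}x^*\le(1+2\kappa)B$. Taking
$x=x^*$,
\[
R\ge G-\lambda(1+2\kappa)B-M\rho=\lambda B/4-M\rho.
\]

In both cases $R\ge\frac{G}{8\kappa+5}-M(\rho+1)$. Take expectations and use
$\lambda\le G/B$ and $\Regret\ge1$.
\end{proof}

\subsection{Stochastic Bandits with Knapsacks}

To avoid losing a constant factor, we treat the surrogate cost as a single
resource. We charge for it only when it is being spent faster than $B/T$ per
step.

\begin{theorem}\label{thm:stochBwK}
For stochastic \BwK, an algorithm that is given $G\ge\OPT$ can achieve
\[
\ALG\ge\OPT-(2\sqrt\kappa+3)\,G\sqrt{D/B}-\Big(1+\frac{GD}{B}\Big)\Regret.
\]
\end{theorem}

For $G=\OPT$, the relative error $O(\sqrt{\min\{p,\log d\}\,D/B})$ replaces
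$(D/B)^{1/3}+(pD/B)^{1/2}$ in~\cite[Theorem~4.3]{KS20}. If $\OPT$ is unknown,
$G=T$ still gives regret $o(T)$ whenever $B/\Regret\to\infty$.

We may assume $B\ge\max\{1,\kappa\}\,D$, as otherwise the bound is negative. We
may also assume $B\le DT$, as otherwise the budget cannot be exceeded and the
learner earns at least $\OPT-\Regret$ when run on the rewards alone. Set
\[
\eps:=\sqrt{\kappa D/B},\qquad \lambda:=G/B,\qquad b:=B/T,\qquad H:=\sqrt{DB}.
\]
Let $Z^{(t)}:=S^{(t)}-bt$ be the overspending. We use the multiplier
$\lambda_t:=\lambda\,\theta(Z^{(t-1)})$, where $\theta(z)$ is $z/H$ clipped to
$[0,1]$.

\begin{claim}\label{claim:pace}
We have
$\sum_{t\le\tau}\theta(Z^{(t-1)})\,(c^{(t)}x^{(t)}-b)
\ge\max\{Z^{(\tau)},0\}-\frac32H$.
\end{claim}

\begin{proof}
Let $h(z):=\int_0^z\theta$ and
$\delta_t:=c^{(t)}x^{(t)}-b=Z^{(t)}-Z^{(t-1)}$. Since $\theta$ is
$1/H$-Lipschitz,
\[
\max\{Z^{(\tau)},0\}-\frac H2\;\le\;h(Z^{(\tau)})\;\le\;
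\sum_{t\le\tau}\Big(\theta(Z^{(t-1)})\,\delta_t+\frac{\delta_t^2}{2H}\Big).
\]
Both $c^{(t)}x^{(t)}$ and $b$ lie in $[0,D]$, and $S^{(\tau)}\le B$ by
Lemma~\ref{lem:alg}. Hence
$\sum_{t\le\tau}\delta_t^2\le D(S^{(\tau)}+b\tau)\le2H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stochBwK}]
Let $x$ put weight $\tau^*/T$ on $x^*$ and the rest on the null action. Given
the past, $r^{(t)}x$ has mean $\OPT/T$, and by \eqref{eq:iid} the cost
$c^{(t)}x$ has mean at most $b$. The past determines both $\lambda_t$ and
whether $t\le\tau$. Taking expectations in \eqref{eq:lagr} with $\sigma=\tau$,
and then using Claim~\ref{claim:pace} and $\lambda\ge\OPT/B$, we get
\begin{align*}
\ALG&\ge\E\Big[\frac{\OPT}{B}\,b\tau
+\sum_{t\le\tau}\lambda_t(c^{(t)}x^{(t)}-b)\Big]-M\cdot\Regret\\
&\ge\frac{\OPT}{B}\,\E\big[\max\{b\tau,S^{(\tau)}\}\big]
-\tfrac32\lambda H-M\cdot\Regret.
\end{align*}
If $\tau=T$, then $b\tau=B$. Otherwise $\|\Lambda^{(\tau)}\|_p>B-D$, and
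Lemma~\ref{lem:alg} together with $S^{(\tau)}\le B$ and $D\le H$ gives
\[
S^{(\tau)}\ge B-D-\eps B-\kappa D/\eps\ge B-(2\sqrt\kappa+1)H.
\]
So the maximum is always at least $B-(2\sqrt\kappa+1)H$. The theorem follows
because $\OPT\cdot H/B\le\lambda H=G\sqrt{D/B}$.
\end{proof}

\appendix

\section{Adversarial Arrivals when OPT is Unknown}\label{sec:unknown}

\paragraph{Load Balancing.}
Let $\alpha:=8\kappa+4$ and $A:=\alpha\max\{\OPT,D\}+4D\cdot\Regret$. We show
that doubling achieves $\ALG=O(A)$. Phase $k=0,1,\dots$ runs a fresh copy of
the algorithm of Theorem~\ref{thm:advLB} with the guess $G_k:=2^kD$. The phase
is abandoned once the norm of its own load exceeds $L_k:=8\alpha G_k$, so it
contributes at most $L_k+D\le2L_k$.

Let $k_0$ be the least $k$ with $\alpha G_k\ge A$. Since $\alpha G_0<A$, we
have $L_{k_0}\le16A$. On any suffix of the input, padded with zero matrices,
the benchmark has value at most $\OPT$. So for $k\ge k_0$, whatever happened
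earlier, an uninterrupted copy would have expected load at most
$\alpha G_k+4D\cdot\Regret\le L_k/4$. By Markov's inequality such a phase is
abandoned with conditional probability at most $1/4$. The triangle inequality
now gives
\[
\ALG\le\sum_{k<k_0}2L_k+\sum_{i\ge0}4^{-i}\cdot2L_{k_0+i}\le6L_{k_0}\le96A.
\]

\paragraph{Bandits with Knapsacks.}
Let $K:=1+\lfloor\log_2T\rfloor$, and run the algorithm of
Theorem~\ref{thm:advBwK} with $G$ drawn uniformly from
$\{1,2,4,\dots,2^{K-1}\}$. If $\OPT\ge1$, then $\OPT/2<G\le\OPT$ with
probability $1/K$. The other guesses earn a nonnegative reward, so
\[
\ALG\ge\frac1K\left(\frac{\OPT}{16\kappa+10}
-2\Big(1+\frac{\OPT\cdot D}{B}\Big)\Regret\right).
\]
If $\OPT<1$, the right-hand side is negative and the bound holds trivially.
This gives the competitive ratio $O(\min\{p,\log d\}\cdot\log T)$.

\end{document}
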